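# One Markovian Channel among Bernoulli Channels Makes Exact Minimization of File Transfer Time EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hu, Doshi and Eun reduced the minimization of expected file transfer time over Bernoulli channels to a small mixed-integer program. For two-state Markovian channels they solved the static problem only. We determine the complexity of the dynamic problem. Deciding which channel to sense first is EXPTIME-complete even if only one channel is correlated, so no polynomial-time algorithm exists. For transfers whose a priori length bound is polynomial, the problem is PSPACE-complete. In both results the number of Bernoulli channels is part of the input, the parameters are written in binary, and the correlated channel varies slowly and has just been seen idle. It is also the slowest channel, and throughput maximization never uses it. The hard instances have an exponentially small margin, so the results concern exact or high-precision optimization. For short transfers with one correlated channel, we show that inverse-polynomial precision is attainable in polynomial time.

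**Index Terms**—Opportunistic spectrum access, file transfer problem, Markovian channels, computational complexity

## 1 Introduction

In *opportunistic spectrum access* (OSA), a *secondary user* (SU) senses one licensed channel per slot and transmits if it is idle. Hu, Doshi and Eun [1] asked how the SU should choose channels to deliver a given file as early as possible. They showed that the max-throughput channel can be the wrong choice, because the last piece of the file pays a full waiting time however small it is. For Bernoulli channels they obtained the dynamic optimal policy from a shortest path problem, and then from a mixed-integer program with two variables per channel.

### 1.1 Motivation: Memoryless vs. Correlated Channels

Channel occupancy is usually correlated in time. For two-state Markovian channels, [1] gives the expected transfer time of every static policy. It sets dynamic policies aside because they lead to a partially observable Markov decision process (POMDP).

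Being a special case of a hard problem does not make a problem hard, and the smallest extension looks harmless. Suppose that one channel is correlated and the others are Bernoulli. The SU then needs only two numbers: the remaining file size and the probability that the correlated channel is idle. Maximizing throughput in this setting is a one-armed bandit problem with a closed-form solution [2]. We show that minimizing transfer time is as hard as any problem solvable in exponential time.

### 1.2 Related Works and Their Limitations

For throughput over many Markovian channels, index policies [2] and constant-factor approximations [3] are available. Statements of intractability in the OSA literature usually rest on the PSPACE-hardness of general POMDPs [4] and general restless bandits [5]. Those reductions use transitions that depend on the action. They do not apply to two-state channels that evolve independently of the SU.

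The closest lower bounds are the EXPTIME-completeness of countdown games [6], of cost problems in Markov decision processes [7], and of choosing the first action when the horizon is written in binary [8]. Each has an arbitrary control graph that determines which actions are available. Arul and Reichert [9] encode such a graph in one integer counter, using an adversary and moves of both signs. In file transfer, every channel can be sensed in every slot, the counter only decreases, and a failed attempt leaves it unchanged.

Among knapsack problems, some adaptive versions with single-use items are PSPACE-hard [10]. The covering version with reusable random items is NP-hard and has an approximation scheme [11]. We know of no earlier hardness result beyond NP for the model of [1].

Our proof borrows the digit encoding of subset-sum reductions (see [12]), the representation of machine configurations by tokens [13], the elicitation of a belief through bets [14], and public-coin interactive proofs [15], [16]. The new step is to make the SU's own waiting times both supply the coins of a computation and audit every step of it.

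### 1.3 Our Contributions

Throughout, the number of channels is part of the input and all parameters are rationals in binary.

*Complexity of the Dynamic Optimal Policy.*

- Choosing the optimal first channel is EXPTIME-complete. It is PSPACE-complete for short transfers, as defined in Section 2.2.
- Both lower bounds need only one correlated channel, which was seen idle just before the transfer. Every other channel is idle with probability between 0.49 and 0.51. The best first choice wins by an exponentially small margin.

*Practical Considerations.*

- No polynomial-time algorithm finds the optimal first channel. This statement needs no complexity assumption.
- The mixed-integer formulation of [1] has no polynomial-time constructible extension to one correlated channel, unless $\mathrm{EXPTIME}=\mathrm{P}^{\mathrm{NP}}$.
- For short transfers with one correlated channel, the optimal time can be computed to inverse-polynomial precision in polynomial time.

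Section 2 describes the model and Section 3 proves the upper bounds. Section 4 analyzes a betting game, which Section 5 implements with channels. Section 6 draws the practical consequences.

## 2 Model Description

### 2.1 The OSA Model

We use the Markovian model of [1, Section 7] with slot length $\Delta=1$. There are $N$ independent channels. Channel $i$ has rate $r_i>0$ and is idle in slot 1 with probability $c_i$. Between slots it moves from busy to idle with probability $q_{i,1}>0$, and from idle to busy with probability $q_{i,0}$. It is *Bernoulli* with parameter $p_i$ if $q_{i,1}=1-q_{i,0}=c_i=p_i$. Otherwise we call it *correlated*.

The SU starts with $F$ bits and senses one channel per slot. If the channel is busy, the slot is lost. If channel $i$ is idle and $f$ bits remain, the SU sends $\min\{f,r_i\}$ bits in time $\min\{f/r_i,1\}$. The transfer time $T$ is the moment at which the last bit is sent.

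### 2.2 Policies for File Transfer

A policy maps past observations to the next channel. Randomized policies are mixtures of deterministic ones, so we consider only the latter. Let $V_i$ be the infimum of $\mathbb E[T]$ over policies that sense channel $i$ first, and let $V=\min_iV_i$.

The problem FIRST CHANNEL takes the channels, $F$, a channel $i$ and a rational $\delta\in(0,1)$. It is promised that some channel $j^*$ satisfies $V_{j^*}+\delta\le V_j$ for all $j\ne j^*$. The question is whether $i=j^*$. We write $\ell$ for the length of the input.

After any history, some static policy finishes in expected time at most
$$U=\min_i\ \lceil F/r_i\rceil\,(1+1/q_{i,1}).$$
An instance is *short* if $U\le\ell$. Any polynomial bound on $U$ reduces to this one by padding the input.

We will use the following variant of [1, Proposition 4.2].

**Lemma 2.1.** *Suppose that $r_ip_i\le\theta$ for every Bernoulli channel and $r_i\le\theta$ for every correlated channel. After any history that leaves $f$ bits, the expected remaining time is at least $f/\theta$.*

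*Proof.* Suppose that a success on channel $i$ would send $y$ bits. The slot takes time at least $y/r_i$. Its expected delivery is $p_iy$ for a Bernoulli channel and at most $y$ otherwise. In both cases this is at most $\theta$ times the expected duration. Summing over slots gives the claim. ∎

**Remark 2.2.** If all channels are Bernoulli, deciding whether $V\le t$ is NP-complete. A solution of the program in [1] is a certificate. For hardness, take $p_i=\theta/r_i<1$. By [1, Proposition 4.1], $V=F/\theta$ exactly when $F$ is a nonnegative integer combination of the rates, which is NP-hard to decide [12].

## 3 Dynamic Programming Upper Bounds

Call the remaining size, together with the conditional idle probabilities of the channels, the *state*. Define $V^{(0)}=0$ and
$$V^{(h+1)}(\mathsf s)=\min_i\mathbb E\big[c+V^{(h)}(\mathsf s')\big],\tag{1}$$
where $c$ is the duration of the slot and $\mathsf s'$ is the next state. All values are zero once the file has been sent. The optimal value function $V(\cdot)$ is a fixed point of this recursion.

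**Proposition 3.1.** *For $h=\lceil(U+1)\ln(6U/\delta)\rceil$ we have $0\le V-V^{(h)}\le\delta/6$ at every reachable state. FIRST CHANNEL is solvable in exponential time, and in polynomial space on short instances.*

*Proof.* Put $\zeta=U/(U+1)$. Either the slot ends the transfer or $c=1$. Hence $V(\mathsf s')\le Uc$, that is, $V(\mathsf s')\le\zeta\,(c+V(\mathsf s'))$. Induction in (1) gives $(1-\zeta^h)V\le V^{(h)}\le V$, which proves the error bound. One more step of (1) estimates every $V_i$ within $\delta/6$ and so identifies $j^*$.

A state is determined by the slot number and, for each channel, its number of successes and the time and result of its last observation. There are thus $(h+2)^{O(N)}$ relevant states. All numbers in (1) have $\mathrm{poly}(\ell,h)$ bits. Since $h\le2^{\mathrm{poly}(\ell)}$, tabulation takes exponential time. On short instances $h$ is polynomial, and depth-first evaluation takes polynomial space. ∎

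## 4 A Betting Game

In the hard instances, the correlated channel is useful only for a tiny last piece of the file. The later that piece is sent, the more likely the channel is to have turned busy. An SU that is running early should therefore finish on it, while an SU that is running late should avoid it.

The Bernoulli channels act as bets on which ending will be used. When the SU is exactly on schedule, the best bet is a neutral one, and every neutral bet executes a machine instruction. Any neutral bet may turn out to be the last. The SU must therefore keep the machine in a legal configuration each time. We first analyze this mechanism with a fair coin.

### 4.1 Controlled Machines

A *controlled machine* is a one-tape Turing machine with $s$ cells and a fixed initial configuration. Each instruction is labelled by a bit. In each step a bit arrives, and a controller then chooses an applicable instruction with that label. We require the following:

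- Such an instruction always exists, and the head never leaves the tape.
- Each instruction moves the head and changes the scanned symbol.
- There is a set of *rejecting* states, which is never left.

We use two published results. Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space [15]. Every language in PSPACE has one whose verifier uses polynomial time [16]. Both have perfect completeness and soundness error at most $1/2$.

**Lemma 4.1.** *Let $\mathcal A\in\mathrm{EXPTIME}$. From a word $x$ one can construct in polynomial time a controlled machine and a binary integer $L$ with the following properties. For either first bit, exactly two instructions apply. They are called the claims "$x\in\mathcal A$" and "$x\notin\mathcal A$".*

*(a) After the true claim, some controller avoids rejection forever, whatever bits arrive.*

*(b) After the false claim, suppose that the later bits are i.i.d. and take each value with probability at least $1/8$. Then every controller is in a rejecting state after step $L$ with probability at least $1/3$.*

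*If $\mathcal A\in\mathrm{PSPACE}$, then $L$ is polynomial in $|x|$.*

*Proof.* Padding words to exponential length turns $\mathcal A$ and its complement into languages in P. Apply [15], and simulate the padding with a counter. This gives verifiers for both claims that use polynomial space and time $t^*\le2^{\mathrm{poly}(|x|)}$. For $\mathcal A\in\mathrm{PSPACE}$, use [16] instead, so that $t^*$ is polynomial.

The machine runs the verifier of the chosen claim, with the controller as prover. It replaces each coin by the parity of $k=O(\log t^*)$ consecutive bits, during which the controller has no choice. Such a parity is within $(3/4)^k$ of a fair coin in total variation. Choose $k$ with $t^*(3/4)^k\le1/6$. A false claim is then rejected with probability at least $1/2-1/6$. Perfect completeness gives (a).

After the verifier halts, the head oscillates between two cells. A mark that is flipped on every visit makes each step change the scanned symbol. Take $L$ to bound the length of the simulation. ∎

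By backward induction, (b) also holds for controllers with side information, provided that each bit is independent of everything known at the previous step.

Enlarge $L$ to a power of two that exceeds $s$ and a sufficiently large absolute constant. Put $H=2^{13}L^3$, and add unused cells if needed so that $s\ge\log_2H$. Set
$$m=s+2,\qquad K=H-1+m,\qquad \gamma=\frac1{4H},\qquad \kappa=4H.$$
Then $\log_2H\le m\le H$ and $K<2H$.

### 4.2 Game Formulation

*Tokens.* There is a *place* for each pair (head position, state), a place for each pair (cell, symbol), and two places $\phi_0,\phi_1$ that form a one-bit register. The place $\phi_1$ and the places with a rejecting state are *forbidden*. Write $\mathbf e_u$ for the unit vector of place $u$.

A configuration and a register value are represented by $m$ tokens. Let $\mathbf z_0$ represent the initial configuration with the register token on $\phi_0$.

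Executing instruction $\tau$ at cell $i$ removes two tokens and adds two, on four distinct places. Call this change $\mathbf v_{\tau,i}$. Adding it to a configuration gives a nonnegative vector exactly when the head is at $i$ and the state and symbol match $\tau$. The result is then the successor configuration. Let $\beta(\tau)$ be the label of $\tau$.

*Moves.* Each move $j$ has a *charge* $w_j$ and an integer vector $\mathbf a_j$. The vector consists of a token change, a ledger entry and a balance entry, as listed in Table 1. The ledger entry of a bet is called its *sign*. In a closer, $u$ is a place and $d\in\{0,\pm1,\pm2,\pm4,\dots,\pm H/2\}$. All charges lie in $[0,18H^2]$.

**Table 1.** Moves of the game.

| Move | Token change | Ledger | Balance | Charge |
|---|---|---|---|---|
| two plus bets | $\pm(\mathbf e_{\phi_1}-\mathbf e_{\phi_0})$ | $1$ | $0$ | $H$ |
| minus bet | $\mathbf 0$ | $-1$ | $0$ | $H$ |
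| neutral bet $(\tau,i)$ | $\mathbf v_{\tau,i}+\beta(\tau)(\mathbf e_{\phi_0}-\mathbf e_{\phi_1})$ | $0$ | $0$ | $H-\gamma$ |
| late closer $(u,d)$ | $-\mathbf e_u$ | $-d$ | $0$ | $H-d+\kappa(2K-\frac12)/m$ |
| early closer $(u,d)$, $u$ not forbidden | $-\mathbf e_u$ | $-d$ | $1-m\mathbf 1_{\{u=\phi_0\}}$ | $H+d$ |

*Play.* A fair coin is tossed forever. Before each toss, a strategy names a move or the special symbol $0$, as a function of the earlier tosses. Let $t_n$ be the time of the $n$-th head, and let $j_n$ be what was named for that toss. Let $\mathcal F_n$ be the history up to $t_n$.

The play is *valid* if $0$ is not named up to time $t_K$ and
$$\sum_{n=1}^K\mathbf a_{j_n}=\mathbf b:=(-\mathbf z_0,0,0).\tag{2}$$
Bets preserve the total number of tokens. A valid play therefore has $m$ closers and $H-1$ bets. The balance coordinate makes the number of early closers a multiple of $m$. Hence the closers are either all late (*mode* $\mu=1$) or all early (mode $\mu=-1$).

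*Cost Function.* The cost of a play is
$$C=\begin{cases}\sum_{n=1}^Kw_{j_n}+\kappa(t_K+1)\mathbf 1_{\{\mu=-1\}}&\text{if it is valid,}\\[2pt] H^3+\kappa(t_K+1)&\text{otherwise.}\end{cases}$$
Define
$$W_n=1+t_n-2n,\qquad g_\mu(\sigma)=\mu\sigma+\gamma\mathbf 1_{\{\sigma=0\}},\qquad C_0=KH+\kappa(2K-\tfrac12).$$
In a valid play, the ledger forces the numbers $d$ of the closers to add up to the sum of the signs of the bets. Therefore
$$C=C_0-\sum_{\text{bets}}g_\mu(\text{sign})+\kappa\,(W_K+\tfrac12)\mathbf 1_{\{\mu=-1\}}.\tag{3}$$

### 4.3 Performance Analysis

The sequence $W_n$ measures lateness. Its increments are i.i.d., have mean zero, and are at least $-1$. Let $Z=1$ if $W_H\ge0$ and $Z=-1$ otherwise. An index $n$ with $1\le n<H$ and $W_n=0$ is a *checkpoint*.

**Lemma 4.2.** *(a) For $1\le n<H$, let $M_n=\mathbb E[Z\mid\mathcal F_n]$. If $W_n=0$, then $M_n=0$. Otherwise $M_n$ has the sign of $W_n$, and $|M_n|\ge2\gamma$.*

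*(b) At a checkpoint $n$, the conditional probability that $W_{n+1},\dots,W_H$ are all negative is at least $1/(2H)$.*

*(c) Condition on the first toss being a head. Let $1=n_1<n_2<\cdots$ be the zeros of $W$. For $k\ge2$, let $\beta_k$ be the parity of the number of indices $n\in(n_{k-1},n_k)$ with $W_n>0$. Then $\beta_k$ is independent of $\mathcal F_{n_{k-1}}$, and the $\beta_k$ have a common law that gives each value probability at least $1/8$. Moreover, $P(n_L\ge H)\le1/16$.*

*Proof.* Write $u_k=\binom{2k}k4^{-k}$. We have $u_k\ge1/(2k+1)$, and $u_k\le k^{-1/2}$ for $k\ge1$.

(a) Let $k=H-n$, and let $Q$ count the tails between the $n$-th and $H$-th heads. Then $Z=1$ exactly when $Q\ge k-W_n$. The event $Q\ge k$ says that tails form the majority of the next $2k-1$ tosses, so it has probability $1/2$. Also $2P(Q=k-1)=u_{k-1}$ and $2P(Q=k)=u_k$. Both are at least $1/(2H)=2\gamma$.

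(b) The next $k=H-n$ increments have a negative sum with probability $1/2$. We use the standard rotation argument. A sequence with negative sum has a cyclic shift whose partial sums are all negative: start after the last maximum of its partial sums, counting the empty sum. The $k$ shifts have the same law, so the required probability is at least $1/(2k)$.

(c) Consider the simple random walk that starts at 1, rises on tails and falls on heads. Its position at time $t_n$ is $W_n$. The zeros of $W$ are therefore its steps from 1 to 0.

Between two such steps the walk makes a first passage from 0 to 1 and then one from 1 to 0. These pieces are independent of the past and identically distributed. The second passage is a single head with probability $1/2$, giving $\beta_k=0$. It is tail, head, head with probability $1/8$, giving $\beta_k=1$.

A first passage lasts more than $2k$ steps with probability $u_k$ [17, Ch. III]. Take $k=2^{10}L^2$. With probability at least $1-2L/(32L)=15/16$, none of the first $2L$ passages is longer than $2k$. In that case $n_L\le1+2^{12}L^3<H$. ∎

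Let $j^*$ be the neutral bet that makes the true claim from the initial configuration on bit 0. The *honest strategy* names, before each toss, the move prescribed below for the case that the toss is a head. For $n<H$:

- If $W_n>0$, it plays the plus bet that moves the register token to the other place.
- If $W_n<0$, it plays the minus bet.
- If $W_n=0$, it executes one instruction on the bit shown in the register, which resets the register. The first instruction is the true claim, and the later ones follow Lemma 4.1(a).

For $H\le n\le K$, it removes the $m$ tokens with closers of mode $Z$. It clears the ledger by binary expansion, which is possible since $m\ge\log_2H$.

The closers it needs exist. Indeed, if $Z=-1$, every positive $W_n$ with $n<H$ is followed by a checkpoint, because $W$ falls by at most one at a time. The register token is then on $\phi_0$, and the machine has not rejected.

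The honest strategy thus names $j^*$ first and always produces a valid play. Let $C^*$ be its expected cost.

For an arbitrary strategy, let $\nu$ be the first index $n$ at which $j_n$ is not a bet, capped at $H$. Define $\mu$ as the mode of $j_\nu$ if it is a closer, and as 1 otherwise. This is the mode of the play whenever the play is valid. Let $\sigma_n$ be the sign of $j_n$ for $n<\nu$, and put $\sigma_n=\mu$ for $\nu\le n<H$. Then $\sigma_n$ is $\mathcal F_n$-measurable and $\mu$ is $\mathcal F_H$-measurable.

Call a play *faithful* if:

1. it is valid, and every bet among $j_{\nu+1},\dots,j_K$ has sign $\mu$;
2. $\mu=Z$;
3. $\sigma_n=\operatorname{sgn}W_n$ for all $1\le n<H$.

**Lemma 4.3.** *Every strategy satisfies $\mathbb E[C]\ge C^*+\gamma\,P(\text{the play is not faithful})$.*

*Proof.* For every play, define
$$\widetilde C=C_0-\sum_{n=1}^{H-1}g_\mu(\sigma_n)+\kappa\,(W_K+\tfrac12)\mathbf 1_{\{\mu=-1\}}.$$
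A valid play has $H-\nu$ bets after index $\nu$. Each earns at most $g_\mu(\mu)=1$ in (3), and at most $\gamma$ if its sign is not $\mu$. For an invalid play, $\widetilde C\le19H^2+\kappa(t_K+1)\le C-\gamma$. Thus $C\ge\widetilde C$ always, and $C\ge\widetilde C+\gamma$ if condition 1 fails.

Since $W$ is a martingale and $\mu$ is $\mathcal F_H$-measurable, we may replace $W_K$ by $W_H$ in $\mathbb E[\widetilde C]$. Next,
$$(W_H+\tfrac12)\mathbf 1_{\{\mu=-1\}}=(W_H+\tfrac12)\mathbf 1_{\{Z=-1\}}+|W_H+\tfrac12|\,\mathbf 1_{\{\mu\ne Z\}}.$$
A wrong mode therefore adds at least $\kappa/2=2H$ to the last term of $\widetilde C$. It gains at most $2(H-1)$ on the bets. Hence
$$\mathbb E[\widetilde C]\ge C_0-\sum_{n=1}^{H-1}\mathbb E[g_Z(\sigma_n)]+\kappa\,\mathbb E\big[(W_H+\tfrac12)\mathbf 1_{\{Z=-1\}}\big]+2P(\mu\ne Z).$$

Finally, $\mathbb E[g_Z(\sigma_n)\mid\mathcal F_n]=\sigma_nM_n+\gamma\mathbf 1_{\{\sigma_n=0\}}$. By Lemma 4.2(a), the choice $\operatorname{sgn}W_n$ beats each other choice by at least $\gamma$. The honest strategy makes exactly these choices and has $\mu=Z$. It follows that
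$$\mathbb E[\widetilde C]\ge C^*+2P(\mu\ne Z)+\gamma\sum_{n=1}^{H-1}P(\sigma_n\ne\operatorname{sgn}W_n).$$
A union bound completes the proof. ∎

Condition (2) ignores the order of the moves. The next proof shows that the order is enforced nonetheless.

**Proposition 4.4.** *Every strategy that does not name $j^*$ first has $\mathbb E[C]\ge C^*+1/(64H^2)$.*

*Proof.* Call a checkpoint $n$ *clean* if both of the following hold:

- The moves $j_1,\dots,j_n$ are bets with signs $\operatorname{sgn}W_1,\dots,\operatorname{sgn}W_n$.
- The vector $\mathbf z_n$, obtained by adding their token changes to $\mathbf z_0$, is nonnegative and vanishes on the forbidden places.

Suppose that the play is faithful, $n$ is a checkpoint, and $W_{n+1},\dots,W_H<0$. Since $\sigma_n=0$, we have $n<\nu$, so the first requirement holds. Also $\mu=Z=-1$, and all later bets are minus bets, which move no tokens. By (2), $\mathbf z_n$ is exactly what the early closers remove. Thus $n$ is clean.

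Applying Lemma 4.2(b) at the first unclean checkpoint now gives
$$P(\text{not faithful})\ge\frac1{2H}\,P(\text{some checkpoint is not clean}).\tag{4}$$

Condition on the first toss being a head. Then 1 is a checkpoint and $j_1\ne j^*$. If this checkpoint is clean, $j_1$ must be the false claim.

Suppose that $n_{k-1}$ and $n_k$ are both clean checkpoints. The coordinate $\phi_1$ vanishes at both, and each plus bet between them changes it by $\pm1$. The instruction in $j_{n_k}$ therefore has label $\beta_k$. Nonnegativity of $\mathbf z_{n_k}$ shows that it is applicable.

So the strategy acts as a controller on the bits $\beta_k$ for as long as the zeros of $W$ are clean checkpoints. Extend this controller arbitrarily afterwards. By Lemmas 4.1(b) and 4.2(c), with probability at least $1/3-1/16>1/4$ it rejects by step $L$ and $n_L<H$. On this event some checkpoint is not clean, because rejecting places are forbidden.

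Removing the conditioning, an unclean checkpoint occurs with probability at least $1/8$. By (4) and Lemma 4.3, the excess cost is at least $\gamma/(16H)=1/(64H^2)$. ∎

## 5 Hardness of the Dynamic Optimal Policy

### 5.1 Channel Construction

Let $D$ be the dimension of the vectors $\mathbf a_j$. Put $B=H^3$ and $\langle\mathbf v\rangle=\sum_{k=0}^{D-1}v_kB^k$. Set
$$R=H^{10}B^D,\qquad\theta=\frac R2,\qquad\varepsilon=\frac1{RH^4},\qquad\rho=\frac\varepsilon{H^3},\qquad q=\frac{\kappa\varepsilon}2 .$$

Channel 0 is correlated, with
$$r_0=1,\qquad q_{0,0}=q_{0,1}=q,\qquad c_0=1-q.$$
This value of $c_0$ means that the channel was idle in the slot before the transfer.

Each move $j$ becomes a Bernoulli channel with
$$r_j=R+\langle\mathbf a_j\rangle+\frac\rho m\mathbf 1_{\{j\text{ is a late closer}\}},\qquad\frac1{p_j}=\frac{r_j}\theta+\varepsilon w_j.\tag{5}$$
The file size is $F=KR+\langle\mathbf b\rangle+\rho$. There are polynomially many channels, and each parameter has $O(D\log H)$ bits.

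If an integer vector $\mathbf v$ has all entries smaller than $B$ in absolute value, then $|\langle\mathbf v\rangle|\le B^D-1$, and $\langle\mathbf v\rangle=0$ only for $\mathbf v=\mathbf 0$. This applies to each $\mathbf a_j$. It also applies to $\mathbf b$ minus any sum of at most $K$ of them, whose entries are at most $2H^2$ in absolute value.

In particular,
$$|p_j-\tfrac12|\le\eta:=H^{-9},\qquad r_jp_j\le\theta,$$
so Lemma 2.1 applies.

After $k\le K$ successes on Bernoulli channels, of which $\lambda$ are late closers,
$$F-\sum_{n\le k}r_{j_n}=(K-k)R+\Big\langle\mathbf b-\sum_{n\le k}\mathbf a_{j_n}\Big\rangle+\rho\Big(1-\frac\lambda m\Big).\tag{6}$$
The last term is at most $1/2$ in absolute value. Hence more than $R/2$ bits remain when $k<K$.

### 5.2 Performance Analysis

The *main phase* of a transfer ends with the $K$-th success, or just before channel 0 is first sensed, whichever comes first. Let $J$ be its number of slots, with the last slot counted in full. Let $w$ be the total charge of its successes, and let $f$ be $F$ minus their total rate. The number $f$ may be negative. Call the phase *valid* if it has $K$ successes that satisfy (2).

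Define
$$X=\mathbb E[T-J\mid\text{history of the main phase}]-\frac f\theta,\qquad Y=w+\frac X\varepsilon .$$
In a slot spent on channel $j$, the variable $\mathbf 1_{\{\text{success}\}}/p_j$ has conditional mean 1. Summing over the main phase and using (5) gives $\mathbb E[J]=\mathbb E[(F-f)/\theta+\varepsilon w]$. Therefore
$$\mathbb E[T]=\frac F\theta+\varepsilon\,\mathbb E[Y].\tag{7}$$
The next lemma compares $Y$ with the cost of the game. From here on, implied constants are absolute.

**Lemma 5.1.** *Under every policy $Y\ge0$, and the following hold.*

*(a) If the main phase is not valid, then $Y\ge H^4/3$.*

*(b) If it is valid and late, then $Y=w$.*

*(c) If it is valid and early and $J\le H^2$, then $Y\ge w+\kappa(J+1)-O(H^{-3})$.*

*(d) If it is valid and early, and the SU then senses channel 0 once and a Bernoulli channel thereafter, then $Y\le w+\kappa(J+1)/(1-2\eta)+H^{-3}$.*

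*Proof.* (a) If the choice of channel 0 ends the phase, then $f>R/2$. The next slot takes time 1 and sends at most one bit. Lemma 2.1 gives $X\ge1-1/\theta$.

Otherwise (6) gives $1/2\le|f|\le RH^{-10}$. If $f<0$, then $T-J=f/r_{j_K}$. Since $r_{j_K}\ge3R/4$,
$$X=|f|\Big(\frac1\theta-\frac1{r_{j_K}}\Big)\ge\frac1{3R}.$$
If $f>0$, the next slot has expected duration at least 0.49 on every channel, so $X\ge0.49-2H^{-10}$. In all cases $X/\varepsilon\ge H^4/3$.

(b) Here (6) gives $f=0$, so $T=J$.

In the remaining case $f=\rho$, and the next success ends the transfer. Lemma 2.1 gives $X\ge0$, which completes the proof that $Y\ge0$. Channel 0 has not been sensed, so it is busy in slot $J+1$ with probability
$$\omega=\tfrac12\big(1-(1-2q)^{J+1}\big),\qquad q(J+1)-q^2(J+1)^2\le\omega\le q(J+1).$$

(c) Sensing a Bernoulli channel next costs at least 0.49 in expectation. Suppose instead that channel 0 is sensed and found busy. Every later slot then succeeds with conditional probability at most $\frac12+\eta$, so at least $1/(\frac12+\eta)$ slots are lost on average, including this one. Thus
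$$X\ge\min\Big\{0.49,\ \frac{2\omega}{1+2\eta}\Big\}-\rho .$$
The claim follows from $2q=\kappa\varepsilon$, $qH^2\le\eta$ and $\kappa(J+1)=O(H^3)$.

(d) This continuation loses at most $\omega/(\frac12-\eta)$ slots on average and transmits for time at most $\rho$. ∎

**Theorem 5.2.** *FIRST CHANNEL is EXPTIME-complete, and its restriction to short instances is PSPACE-complete, under polynomial-time many-one reductions. Both lower bounds hold when:*

1. *exactly one channel is correlated;*
2. *this channel is symmetric, positively correlated, and known to have been idle in the slot before the transfer;*
3. *its rate is below the throughput of every other channel;*
4. *every other channel has $p_j\in[0.49,0.51]$.*

*Proof.* Proposition 3.1 gives membership. For hardness, take $\mathcal A$ and $x$ as in Lemma 4.1, and build the instance of Section 5.1. It has the four listed properties.

During the main phase a policy is a strategy for the game, with idle read as a head. After it names 0, extend the strategy arbitrarily.

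Couple the transfer and the game through independent uniform variables $\xi_t\in[0,1]$. A Bernoulli channel $j$ sensed in slot $t$ is idle if $\xi_t<p_j$, and toss $t$ is a head if $\xi_t<1/2$. Let $G$ be the event that $t_K\le H^2$ and $|\xi_t-\frac12|>\eta$ for all $t\le H^2$. On $G$, the transfer and the game agree throughout the main phase.

Since $K<2H$ and all success probabilities are at least 0.49, Chernoff's bound shows that $P(t_K>t)$ and $P(J>t)$ are $e^{-\Omega(t)}$ for $t\ge H^2$. Hence $P(G^c)=O(H^{-7})$ and
$$\mathbb E\big[(H^3+Ht_K+HJ)\mathbf 1_{G^c}\big]=O(H^{-4}).\tag{8}$$

Consider a policy that starts with a channel $j\ne j^*$. On $G$ we have $C\le6H^3$, so Lemma 5.1(a)–(c) gives $Y\ge C-O(H^{-3})$. Off $G$ we use $Y\ge0$ and $C=O(H^3+Ht_K)$. By (7), (8) and Proposition 4.4,
$$V_j\ge\frac F\theta+\varepsilon\Big(C^*+\frac1{64H^2}-O(H^{-3})\Big).$$

Now consider the honest strategy, followed by the continuation in Lemma 5.1(d) when a piece remains. Its main phase is always valid, so $Y=O(H^3+HJ)$. On $G$, parts (b) and (d) give $Y\le C+O(H^{-3})$. Since $C\ge0$, (7) and (8) yield
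$$V_{j^*}\le\frac F\theta+\varepsilon\big(C^*+O(H^{-3})\big).$$

As $H$ exceeds a large absolute constant, the promise holds with $\delta=\varepsilon/(128H^2)$. Let $i$ be the channel that makes the claim "$x\in\mathcal A$" from the initial configuration on bit 0. Then $i=j^*$ exactly when $x\in\mathcal A$.

If $\mathcal A\in\mathrm{PSPACE}$, then $H$ and $U=O(H)$ are polynomial in $|x|$. Decreasing $\delta$ lengthens the input until the instance is short. ∎

By property 3, a static policy on the best Bernoulli channel maximizes throughput on these instances. The observation in [1] that throughput and transfer time have different optimizers thus extends to an unconditional separation of their computational complexity.

## 6 Practical Considerations

### 6.1 Limits of Mixed-Integer Programming

**Corollary 6.1.** *Consider instances with one correlated channel, whose initial idle probability is part of the input.*

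*(a) For some constant $a>0$, no deterministic algorithm with running time $O(2^{\ell^a})$ finds an optimal first channel, or computes $V$ within a given $\delta$.*

*(b) If one can construct in polynomial time a mixed-integer linear program whose optimum is within $\delta$ of $V$, then $\mathrm{EXPTIME}=\mathrm P^{\mathrm{NP}}$. If one can do so for short instances, then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

*Proof.* Each $V_i$ is the expected duration of the first slot plus a weighted average of the values of two successor instances. These differ from the original only in $F$ and $c_0$. Computing $2N$ values within $\delta/3$ therefore solves FIRST CHANNEL.

By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^{|x|})$. The reduction from it has polynomial output length, which proves (a).

For (b), feasibility of a mixed-integer linear program is in NP. Its optimum can therefore be approximated by binary search with an NP oracle. ∎

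The program in [1] works because, on Bernoulli channels, the order of the full transmissions does not affect the expected time. In our instances the time already spent changes which channel is best, and an optimal policy must respond to it throughout the transfer.

### 6.2 Precision-Complexity Trade Off

The margin $\delta$ in Theorem 5.2 is exponentially small. For short transfers, the next result shows that it cannot be made inverse polynomial unless $\mathrm P=\mathrm{PSPACE}$. The proof rounds monotone value functions, as in Halman et al. [18].

**Proposition 6.2.** *With one correlated channel, every $V_i$ can be computed within $\delta/3$ in time polynomial in $\ell$, $U$ and $1/\delta$.*

*Proof.* Rescale $F$ and the rates to integers, and take $h$ from Proposition 3.1. Within $h+1$ slots, the conditional idle probability of the correlated channel takes $O(h)$ values.

For each stage of (1) and each probability reachable at that stage, store the value as a function of the remaining size, rounded down to a multiple of $\delta/(6h)$. Both (1) and the rounding preserve monotonicity in the remaining size. Each stored function therefore has at most $6hU/\delta+1$ steps, and binary search finds its breakpoints from the functions of the previous stage.

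The rounding errors add up to at most $\delta/6$, and truncation adds at most $\delta/6$. ∎

## 7 Conclusion and Future Work

Over Bernoulli channels, comparing the minimum expected transfer time with a threshold is NP-complete. After adding one correlated channel that has just been seen idle, choosing the exactly optimal first channel becomes EXPTIME-complete, and PSPACE-complete for short transfers. An efficient extension of [1] to Markovian channels must therefore approximate the optimum or restrict the instances.

Our construction uses a growing number of Bernoulli channels, parameters with many bits, and a correlated channel that does not start in its stationary distribution. We have not determined the complexity with one correlated channel when the start is stationary, or when the total number of channels is fixed. Our lower bounds also do not exclude approximation schemes for long transfers.
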